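# A short proof of the dual bound for robust location transportation problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gabrel, Lacroix, Murat and Remli showed that, when a demand of a transportation problem decreases, every optimal dual solution of the initial problem dominates some optimal dual solution of the new one. For an integer budget of uncertainty, and supplies covering the largest demands, this gives valid constants for a mixed integer formulation of the robust recourse problem. We give a short proof of both results. It sums one inequality along an optimal transportation plan and treats all the demands at once. It uses one auxiliary dual solution and one objective function, where the original proof and the classical lattice argument use two of each. The only theorem quoted is linear programming duality.

**Keywords:** Robust optimization; Location transportation problem; Complementary slackness; Mixed integer linear programming

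## 1. Introduction

In 2-stage robust optimization [1], some decisions are fixed while the data are only known to lie in a given set, and the others are adjusted once the data are observed. In the location transportation problem, warehouses are opened and stocked first, and shipments are chosen when the demands are known. Evaluating a first stage decision then means finding the demands that are most expensive to serve. This is the *recourse problem*.

Gabrel, Lacroix, Murat and Remli [6] study this problem under a budget of uncertainty in the sense of Bertsimas and Sim [2]. They turn it into a mixed integer program, which requires upper bounds on dual variables. Their main theoretical result [6, Proposition 2 and Corollary 1] is that optimal dual values can be chosen to decrease with the demands, so that the largest demands supply these bounds. Their proof lowers one demand at a time, and examines both the componentwise minimum and the componentwise maximum of two optimal solutions.

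This is an instance of the lattice argument of Topkis [11], which gives the shortest earlier proof known to us. Léger and Sylvestre [8] have recently applied that argument to the potentials of optimal transport. Another line of work concerns matching markets. The idea of comparing two price vectors along an optimal matching is found in Shapley and Shubik [10] and in Demange and Gale [3]. For markets with indivisible goods, Eickhoff et al. [4,5] observe that prices at which all buyers can be served keep this property when demand falls. They deduce price monotonicity from a separate theorem, which identifies the smallest such prices with the smallest equilibrium prices.

Our objective is a direct proof of the result of [6]. We keep the componentwise minimum from [6] and, as in the work on markets, we reuse the allocation found for the larger demands. The point of this note is that a single summation along this allocation then finishes the proof. Neither the componentwise maximum nor a theory of smallest prices is needed.

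Section 2 sets out the problems. Section 3 proves the monotonicity result and the validity of the bound. Section 4 compares the proof with the earlier ones.

## 2. Transportation and recourse problems

There are $m$ sources with supplies $y_i$ and $n$ destinations with demands $\beta_j$. Shipping one unit from $i$ to $j$ costs $\mu_{ij}$. Throughout, $i$ ranges over $1,\dots,m$ and $j$ over $1,\dots,n$. Inequalities and minima of vectors are componentwise, and $a^+=\max\{a,0\}$. The transportation problem is

$$
P(y,\beta)\begin{cases}
\min & \sum_{i,j}\mu_{ij}t_{ij}\\
\text{s.t.} & \sum_j t_{ij}\le y_i & \text{for all } i\\
& \sum_i t_{ij}\ge \beta_j & \text{for all } j\\
& t\ge 0,
\end{cases}
$$

and its dual is

$$
D(y,\beta)\begin{cases}
\max & -\sum_i y_iu_i+\sum_j\beta_jv_j\\
\text{s.t.} & v_j-u_i\le\mu_{ij} & \text{for all } i,j\\
& u,v\ge 0.
\end{cases}
$$

The dual feasible set, denoted by $\mathcal Y$, depends on neither $y$ nor $\beta$.

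We use the duality theorem of linear programming, with complementary slackness [9, Chapter 7], in the following form. *If $(u^*,v^*)$ is optimal for $D(y,\beta)$, then $P(y,\beta)$ has an optimal solution $t$, and*

$$
t_{ij}>0\ \Longrightarrow\ v_j^*-u_i^*=\mu_{ij}. \tag{1}
$$

In the robust model, the demands are $\beta_j(z)=\overline\beta_j+\hat\beta_jz_j$, with nominal values $\overline\beta_j\ge0$ and maximum deviations $\hat\beta_j\ge0$. For a budget $\Gamma$, the vector $z$ ranges over

$$
\mathcal Z(\Gamma)=\Big\{z\in[0,1]^n:\ \sum_j z_j\le\Gamma\Big\}.
$$

As in [6], the supplies chosen at the first stage satisfy the total recourse hypothesis

$$
y\ge0,\qquad \sum_i y_i\ge\sum_j(\overline\beta_j+\hat\beta_j). \tag{2}
$$

Each $P(y,\beta(z))$ with $z\in[0,1]^n$ then has a nonempty compact feasible set, so it and its dual have optimal solutions of equal value. The worst transportation cost is therefore the value of the bilinear program

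$$
Q(y,\Gamma)\begin{cases}
\max & -\sum_i y_iu_i+\sum_j\overline\beta_jv_j+\sum_j\hat\beta_jv_jz_j\\
\text{s.t.} & (u,v)\in\mathcal Y,\quad z\in\mathcal Z(\Gamma).
\end{cases}
$$

## 3. Valid bounds for the mixed-integer reformulation

For an integer budget, the products $v_jz_j$ are linearized in [6], following [7], by means of variables $\omega_j$ and constants $M_j$:

$$
Q'(y,\Gamma)\begin{cases}
\max & -\sum_i y_iu_i+\sum_j\overline\beta_jv_j+\sum_j\hat\beta_j\omega_j\\
\text{s.t.} & (u,v)\in\mathcal Y,\quad z\in\mathcal Z(\Gamma)\cap\{0,1\}^n\\
& 0\le\omega_j\le v_j,\quad \omega_j\le M_jz_j\quad\text{for all } j.
\end{cases}
$$

The choice of the $M_j$ rests on the next proposition. Proposition 2 of [6] is the case where $\beta'$ and $\beta$ differ only in their first coordinate.

**Proposition 1.** *Let $(u^*,v^*)$ be any optimal solution of $D(y,\beta)$, and let $\beta'\le\beta$. Then $D(y,\beta')$ has an optimal solution $(u',v')$ with $u'\le u^*$ and $v'\le v^*$.*

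**Proof.** Take any $(u,v)\in\mathcal Y$ and truncate it to $(\min\{u,u^*\},\min\{v,v^*\})$. This point lies in $\mathcal Y$, since it is nonnegative and

$$
\min\{v_j,v_j^*\}\le\min\{u_i+\mu_{ij},\,u_i^*+\mu_{ij}\}=\min\{u_i,u_i^*\}+\mu_{ij}.
$$

Truncation lowers $u_i$ by $p_i=(u_i-u_i^*)^+$ and $v_j$ by $q_j=(v_j-v_j^*)^+$.

Let $t$ be optimal for $P(y,\beta)$. If $t_{ij}>0$, then (1) gives $v_j-u_i\le v_j^*-u_i^*$, that is, $v_j-v_j^*\le u_i-u_i^*$, and so $q_j\le p_i$. Since $t$ respects the supplies and also covers the smaller demands $\beta'$,

$$
\sum_j\beta_j'q_j\ \le\ \sum_{i,j}t_{ij}q_j\ \le\ \sum_{i,j}t_{ij}p_i\ \le\ \sum_i y_ip_i. \tag{3}
$$

The left side is what the objective of $D(y,\beta')$ loses by truncation, and the right side is what it gains. Hence truncation never decreases this objective, and a maximizer over the nonempty compact set $\{(u,v)\in\mathcal Y: u\le u^*,\ v\le v^*\}$ is a maximizer over $\mathcal Y$. □

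We can now fix the constants of $Q'(y,\Gamma)$.

**Corollary 1.** *Assume (2), and let $\Gamma\in\{0,\dots,n\}$. Let $(u^*,v^*)$ be any optimal solution of $D(y,\overline\beta+\hat\beta)$, and let $M_j\ge v_j^*$ for all $j$. Then $Q(y,\Gamma)$ and $Q'(y,\Gamma)$ attain the same optimal value. Moreover, if $(u,v,z,\omega)$ is optimal for $Q'(y,\Gamma)$, then $(u,v,z)$ is optimal for $Q(y,\Gamma)$.*

**Proof.** A feasible solution of $Q'(y,\Gamma)$ satisfies $\omega_j\le v_jz_j$, because $z_j\in\{0,1\}$. As $\hat\beta\ge0$, deleting $\omega$ gives a feasible solution of $Q(y,\Gamma)$ of at least the same value. Both assertions therefore follow if some optimal solution of $Q(y,\Gamma)$ extends to a feasible solution of $Q'(y,\Gamma)$ of equal value.

For fixed $z$, the problem $Q(y,\Gamma)$ is $D(y,\beta(z))$, and $\beta(z)\le\overline\beta+\hat\beta$. By Proposition 1, adding the constraints $u\le u^*$ and $v\le v^*$ does not change the value of $Q(y,\Gamma)$. It makes the feasible set compact, so there is an optimal solution $(u,v,z)$ with $v\le v^*$.

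For this $v$, the sum $\sum_j\hat\beta_jv_jz_j$ is maximized over $\mathcal Z(\Gamma)$ by setting $z_j=1$ for $\Gamma$ indices with the largest coefficients $\hat\beta_jv_j\ge0$, and $z_j=0$ elsewhere. We may thus take $z$ binary. Then $\omega_j=v_jz_j\le M_jz_j$ gives the required extension. □

**Remark 1.** The bound $v^*(n)$ of [6] is read from an optimal solution of the recourse problem with $\Gamma=n$. An optimal solution $(u,v,z)$ of $Q(y,n)$ stays optimal when every $z_j$ is raised to $1$, so $(u,v)$ is optimal for $D(y,\overline\beta+\hat\beta)$. Hence Corollary 1 of [6] is the case $M_j=v_j^*$ above.

**Remark 2.** The proof of Proposition 1 uses only that $(u^*,v^*)\in\mathcal Y$, and that some plan $t$ satisfying (1) is feasible for the new data. Its conclusion therefore holds for $D(y',\beta')$ whenever $t$ is feasible for $P(y',\beta')$, and in particular when $y'\ge y$ and $\beta'\le\beta$. This condition is the transportation analogue of the packing prices of [5].

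## 4. Comparison with earlier proofs

### 4.1. The original proof

After checking that the minimum of two optimal solutions is feasible, the proof in [6] has four further steps:

- it compares the two values of $v_1$ by contradiction;
- it splits the sources and the destinations according to which solution is smaller, and expands the objective over the four index sets;
- it introduces the maximum of the two solutions, and expands the other objective to reach another contradiction;
- it iterates over the demands to obtain the bound.

Inequality (3) replaces all four.

### 4.2. The lattice argument

Write $x=(u,v)$ and $x^*=(u^*,v^*)$, and let $f$ and $f'$ be the objectives of $D(y,\beta)$ and $D(y,\beta')$. In its most condensed form, the argument of [11] checks that both the minimum $x\wedge x^*$ and the maximum $x\vee x^*$ are feasible, and then writes

$$
f'(x\wedge x^*)-f'(x)=f'(x^*)-f'(x\vee x^*)\ge f(x^*)-f(x\vee x^*)\ge0.
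$$

The three steps use modularity, increasing differences and the optimality of $x^*$. The value of the truncated point is thus controlled indirectly, through a second point evaluated in a second problem.

The proof of Proposition 1 dispenses with that second point and its feasibility, with the modular identity, and with the comparison of two objectives. In their place it uses (1), which comes from the duality theorem already needed to write down $Q(y,\Gamma)$. The gain over the condensed lattice argument lies in these omitted constructions rather than in length: both proofs take a few lines, and the lattice argument does not need duality.

### 4.3. The role of duality

The duality theorem does not contain the monotonicity property, which is false for general linear programs. On $\{v\ge0:\ v_1+v_2\le1\}$, the only maximizer of $2v_1+v_2$ is $(1,0)$. When the first coefficient is lowered to $0$, the only maximizer is $(0,1)$. What the proof uses about transportation is that each route constrains a difference $v_j-u_i$. This gives both the feasibility of the truncation and the inequality $q_j\le p_i$.

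## 5. Conclusion

The bound of [6] has a direct explanation. A plan that is optimal for the largest demands remains feasible for all smaller ones. On every route that this plan uses, truncation lowers the dual value at the source at least as much as the one at the destination. Summing along the plan shows that truncation costs nothing. For an integer budget and under total recourse, the exactness of the mixed integer reformulation follows.

## References

[1] A. Ben-Tal, A. Goryashko, E. Guslitzer, A. Nemirovski, Adjustable robust solutions of uncertain linear programs, Mathematical Programming 99 (2004) 351–376.

[2] D. Bertsimas, M. Sim, The price of robustness, Operations Research 52 (1) (2004) 35–53.

[3] G. Demange, D. Gale, The strategy structure of two-sided matching markets, Econometrica 53 (4) (1985) 873–888.

[4] K. Eickhoff, S.T. McCormick, B. Peis, N. Rieken, L. Vargas Koch, A flow-based ascending auction to compute buyer-optimal Walrasian prices, Networks (2024), doi:10.1002/net.22218; arXiv:2304.14262.

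[5] K. Eickhoff, M. Neuwohner, B. Peis, N. Rieken, L. Vargas Koch, L.A. Végh, Faster dynamic auctions via polymatroid sum, arXiv:2310.08454.

[6] V. Gabrel, M. Lacroix, C. Murat, N. Remli, Robust location transportation problems under uncertain demands, Discrete Applied Mathematics 164 (2014) 100–111, doi:10.1016/j.dam.2011.09.015.

[7] F. Glover, E. Woolsey, Converting the 0–1 polynomial programming problem to a 0–1 linear program, Operations Research 22 (1974) 180–182.

[8] F. Léger, M. Sylvestre, A comparison principle for variational problems: with application to optimal transport, arXiv:2506.18884, 2025.

[9] A. Schrijver, Theory of Linear and Integer Programming, Wiley, Chichester, 1986.

[10] L.S. Shapley, M. Shubik, The assignment game I: The core, International Journal of Game Theory 1 (1972) 111–130.

[11] D.M. Topkis, Minimizing a submodular function on a lattice, Operations Research 26 (2) (1978) 305–321.
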